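\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb}

\def\smskip{\par\vskip 5 pt}
\def\QED{\hfill $\Box$\smskip}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ex}{\mathsf{E}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}

{\Large \bf Lower Complexity Estimates}

\vspace{5pt}

{\Large \bf for Conditional Gradient Methods}

\vspace{5pt}

{\Large \bf with Regularization under a Growth Condition}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{25pt}

\begin{abstract}
We consider smooth convex optimization problems in a Hilbert space,
where the bounded feasible set is accessible only through linear
minimization and the goal function has growth of order $r\geq 2$.
Approaching the solution set within distance $\eta$ takes
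$O(\eta^{-r})$ linear minimizations. We prove that approaching the
minimum norm solution takes $\Theta(\eta^{-2r})$ of them in the worst
case, even for randomized methods, and that Konnov's two-level
conditional gradient method attains this order. No other rule for
selecting a point from the solution set gives a smaller order. If the
solutions are known to lie in a given subspace of dimension $m\geq 2$,
the last assertion remains true precisely when $m\eta^{2}$ stays away
from zero. Otherwise regularization with a random centre is cheaper.
\end{abstract}

\newpage

\section{Introduction} \label{sc:1}

Consider the problem
\begin{equation} \label{eq:1.1}
 \min_{x \in D} \to f(x),
\end{equation}
where $D$ is a convex, closed, and bounded set in a real Hilbert space
$H$ and $f$ is a smooth convex function. We write $D^{*}$ for its
solution set and $f^{*}$ for its optimal value, and put
$\Delta(x)=f(x)-f^{*}$. The conditional gradient method
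\cite{FW56,LP66} finds a point with $\Delta(x)\leq\alpha$ by solving
$O(\alpha^{-1})$ linear problems over $D$, but its iterates need not
converge. The regularization of Tikhonov \cite{Tik63} provides strong
convergence to the {\em normal solution} $x^{*}$, which is the point of
$D^{*}$ of minimum norm. This limit is determined by the solution set
alone.

Konnov \cite{Kon17} combined these two techniques in a two-level
method (CGRM) with a parameter $\sigma\in(0,1]$. He proved its strong
convergence to $x^{*}$ and the complexity estimate
$O(\alpha^{-1-2\sigma})$. This estimate concerns function values,
whereas the purpose of regularization is approximation in distance. We
ask how fast the strong convergence is, and whether another method or
another choice of the limit could make it faster. We study this question
under the usual growth condition
$\Delta(x)\geq\kappa\dist(x,D^{*})^{r}$ with $r\geq 2$. Under this
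condition, the basic method comes within distance $\eta$ of the set
$D^{*}$ in $O(\eta^{-r})$ iterations.

The closest earlier results are upper estimates for bilevel problems.
For the normal solution, those of Jiang et al.\
\cite[Corollary 1]{JAMY23} lead to $O(\eta^{-2r})$ linear minimizations
over intersections of $D$ with a half-space. For $r=2$, the same order
corresponds to the estimates of Giang-Tran, Ho-Nguyen, and Lee
\cite{GHL23}, who minimize over $D$ itself. Song, Shi, and Jiang
\cite{SSJ26} found sharp bounds for the error of exact regularized
solutions. The lower estimates for linear minimization methods in
\cite{Jag13,Lan13}, as well as the recent ones in \cite{GL26,Pok26},
concern function values. They do not show whether the extra factor
$\eta^{-r}$ is necessary.

In this paper, we prove that it is. The lower estimate holds for all
randomized methods that work however ties in the linear problems are
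broken, even if $f$ is a known quadratic function and the output may be
infeasible. It is attained by (CGRM) with $\sigma=1/(r-1)$. Hence each
value $\sigma\in(0,1]$ gives an optimal method for one order of growth
$r\geq 2$. We also show that, without the growth condition, the exponent
$1+2\sigma$ in \cite{Kon17} can be replaced with $1+\sigma$ and with no
smaller number.

Next, we allow the limit to be any point that depends only on $D^{*}$.
The order $\eta^{-2r}$ cannot be reduced in this way, even when the
solution sets are segments. For deterministic methods we also exclude
every faster rate with a problem-dependent constant. Finally, we find
where the optimality of the normal solution ends. Suppose that $D^{*}$
lies in a known subspace of dimension $m\geq 2$. Then the normal
solution still costs $\Theta(\eta^{-2r})$ linear minimizations, and some
other choice has randomized complexity of smaller order if and only if
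$m\eta^{2}\to 0$.


\section{Properties of selection rules} \label{sc:2}

Throughout the paper, $H$ is separable and infinite-dimensional. We
denote by $\pi_{X}$ the projection onto $X$ and by $h(X,Y)$ the
Hausdorff distance. We will use the following assumptions.

{\bf (A1)} {\em The set $D\subset H$ is nonempty, convex, and closed,
and $f:H\to\mathbb{R}$ is convex and differentiable. On $D$, we have
$\|x\|\leq R$ and $\|f'(x)\|\leq G$, and $f'$ is Lipschitz continuous
with constant $L$.}

{\bf (A2)} {\em There are numbers $r\geq 2$ and $\kappa>0$ such that
$\Delta(x)\geq\kappa\dist(x,D^{*})^{r}$ for all $x\in D$.}

For the worst-case estimates we normalize the data. Given $r\geq 2$ and
$\kappa\in(0,2^{-r-1}]$, let $\mathcal{P}$ be the class of problems that
satisfy {\bf (A1)} with $R=G=2$, $L=1$, and {\bf (A2)}. The letter $E$
always denotes a closed subspace of $H$ of infinite codimension and of
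dimension $m$, $2\leq m\leq\infty$, and $B$ is its closed unit ball. The
subclass $\mathcal{P}(E)$ consists of the problems in $\mathcal{P}$ with
$D^{*}\subset E$. We need three definitions.

(a) An {\em oracle} for $D$ is a Borel mapping that assigns to each
query $g\in H$ a minimizer of $\langle g,\cdot\rangle$ over $D$. One
example is the minimizer of least norm, denoted by $y_{D}(g)$. It is
Borel, being the limit of $\pi_{D}(-ng)$ as $n\to\infty$.

(b) A {\em method} knows the function $f$ and the class of problems,
but learns about $D$ only by calling an oracle. Its queries and its
output are arbitrary points of $H$ that are Borel functions of a random
seed and of the previous answers. A feasible starting point costs one
call.

(c) A {\em selection rule} $S$ assigns a point $S(K)\in K$ to each
nonempty, convex, closed, and bounded set $K\subset H$. No continuity or
measurability is required.

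The normal solution corresponds to the rule $S_{0}(K)=\pi_{K}(0)$. Any
other strongly convex and lower semicontinuous regularizing function
also defines a rule. Given a class $\mathcal{Q}$, we denote by
$N_{S}(\eta,\mathcal{Q})$ the least $N$ for which some method with at
most $N$ calls outputs a point within distance $\eta$ of $S(D^{*})$ with
probability at least $2/3$, for every problem in $\mathcal{Q}$ and every
oracle. We set $N_{S}(\eta,\mathcal{Q})=\infty$ if there is no such $N$.

It is well known that a perturbation of $K$ of size $t$ can move
$S_{0}(K)$ by about $\sqrt{t}$. We record an example in a plane.

\begin{lemma} \label{lm:2.1}
Let $a$ and $b$ be unit vectors with $\langle a,b\rangle=1-t$, $0<t<1$.
Consider the segments $K_{ab}=[(1-t)a,b]$ and $K_{ba}=[(1-t)b,a]$. Then
$$
h(K_{ab},K_{ba})\leq t,\quad S_{0}(K_{ab})=(1-t)a,\quad
\|S_{0}(K_{ab})-S_{0}(K_{ba})\|=(1-t)\sqrt{2t}.
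$$
\end{lemma}
{\bf Proof.} Each endpoint of one segment is at distance $t$ from an
endpoint of the other. The vector $b-(1-t)a$ is orthogonal to $a$, and
$\|a-b\|^{2}=2t$. \QED

In high dimension no rule behaves better. The absence of Lipschitz
continuous rules in infinite dimension is classical; see
\cite{PY89,BL00}. The quantitative version we need follows by averaging
over the edges of a cube. This device goes back to Enflo \cite{Enf69};
see \cite{NR15} for its use in extension problems.

\begin{lemma} \label{lm:2.2}
Let $S$ be a selection rule, $K\subset E$ a polytope, and $\rho>0$.
Suppose that $E$ contains $n$ orthonormal vectors orthogonal to all
points of $K$. Then there are polytopes $K',K''\subset E$ within
Hausdorff distance $\rho$ of $K$ such that
$$
h(K',K'')\leq 8\rho/n,\qquad \|S(K')-S(K'')\|\geq\rho/\sqrt{n}.
$$
\end{lemma}
{\bf Proof.} Identify the span of these vectors with $\mathbb{R}^{n}$
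and take the cube $Z=[-n^{-1/2},n^{-1/2}]^{n}\subset B$. For each vertex
$v$ of $Z$, set
$$
Z_{v}=\{z\in Z : \langle z,v\rangle\geq 1/2\},
$$
and let $v^{i}$ be the vertex that differs from $v$ only in the $i$-th
coordinate. We claim that $h(Z_{v},Z_{v^{i}})\leq 8/n$. This is clear
for $n\leq 4$. If $n>4$ and $z\in Z_{v}$, then
$\langle z,v^{i}\rangle\geq 1/2-2/n$. Hence the point
$z+(4/n)(v^{i}-z)$ lies in $Z_{v^{i}}$, and it is within distance $8/n$
of $z$. The claim follows by symmetry.

Set $s(v)=S(K+\rho Z_{v})$, then $\langle s(v),v\rangle\geq\rho/2$. For
a uniformly distributed vertex $v$ we obtain
$$
\frac{\rho}{2}\leq\sum_{i=1}^{n}\Ex[s_{i}(v)v_{i}]
=\frac12\sum_{i=1}^{n}\Ex[(s_{i}(v)-s_{i}(v^{i}))v_{i}]
\leq\frac{\sqrt{n}}{2}\max_{v,i}\|s(v)-s(v^{i})\|.
$$
It remains to take $K'=K+\rho Z_{v}$ and $K''=K+\rho Z_{v^{i}}$ for a
maximizing pair. \QED


\section{Upper estimates for the two-level method} \label{sc:3}

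We recall the method from \cite[Section 5]{Kon17}. Its lower level is
stated separately, since we use it again in Section \ref{sc:6}. Fix
$\beta,\theta\in(0,1)$.

\medskip
\noindent {\bf Procedure (CG).}

{\em Step 0:} The input is a function $\varphi$, a point $x^{0}\in D$,
and a tolerance $\delta>0$. Set $k=0$.

{\em Step 1:} Let $y^{k}$ be the answer of the oracle to the query
$\varphi'(x^{k})$, and let
$\mu_{k}=\langle\varphi'(x^{k}),x^{k}-y^{k}\rangle$. If
$\mu_{k}\leq\delta$, return $x^{k}$.

{\em Step 2:} Take the largest number
$s\in\{\mu_{k},\theta\mu_{k},\theta^{2}\mu_{k},\ldots\}$ such that
$$
s\leq 1,\qquad
\varphi(x^{k}+s(y^{k}-x^{k}))\leq\varphi(x^{k})-\beta s\mu_{k}.
$$
Set $x^{k+1}=x^{k}+s(y^{k}-x^{k})$, increase $k$ by one, and go to Step 1.

\medskip
\noindent {\bf Method (CGRM).} Start from any $w^{0}\in D$. At stage
$l=1,2,\ldots$, obtain $w^{l}$ by applying (CG) to the function
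$\varphi_{l}(x)=f(x)+0.5\varepsilon_{l}\|x\|^{2}$, the point $w^{l-1}$,
and the tolerance $\delta_{l}$, where
\begin{equation} \label{eq:3.1}
\varepsilon_{l}=\varepsilon_{0}\nu^{l},\quad
\delta_{l}=\delta_{0}\nu^{(1+\sigma)l};\qquad
\nu\in(0,1),\ \sigma\in(0,1],\ \varepsilon_{0},\delta_{0}>0.
\end{equation}

The choice in \cite{Kon17} is $\delta_{0}=\varepsilon_{0}^{1+\sigma}$.
The cost of the lower level is estimated by a standard argument; cf.\
\cite{Jag13}.

\begin{lemma} \label{lm:3.1}
Suppose that $D$ and $\varphi$ satisfy {\bf (A1)} with positive
constants $R$, $G'$, $L'$, and set
$\gamma=\beta\min\{1,\theta/(2RG'),\theta(1-\beta)/(2L'R^{2})\}$. Then
(CG) makes at most $2+2/(\gamma\delta)$ calls and returns a point $x$
with $\varphi(x)\leq\min_{D}\varphi+\delta$.
\end{lemma}
{\bf Proof.} Let $a_{k}=\varphi(x^{k})-\min_{D}\varphi$. By convexity,
$a_{k}\leq\mu_{k}$, which gives the last assertion. Next,
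$\mu_{k}\leq 2RG'$, and for $s\in[0,1]$ we have
$$
\varphi(x^{k}+s(y^{k}-x^{k}))\leq\varphi(x^{k})-s\mu_{k}+2L'R^{2}s^{2}.
$$
Hence both tests in Step 2 are passed whenever
$s/\mu_{k}\leq\min\{1/(2RG'),(1-\beta)/(2L'R^{2})\}$. It follows that
$$
a_{k+1}\leq a_{k}-\gamma\mu_{k}^{2}\leq a_{k}-\gamma a_{k}^{2}.
$$
Thus $1/a_{k+1}\geq 1/a_{k}+\gamma$ if $a_{k+1}>0$, so that
$a_{k}\leq\delta$ after $\lceil 1/(\gamma\delta)\rceil$ steps. Each
further step decreases $a_{k}$ by at least $\gamma\delta^{2}$, hence
there are at most $1/(\gamma\delta)$ of them. \QED

The next inequality bounds the regularization error; cf.\
\cite[Proposition 1]{JAMY23} and \cite[Theorem 4]{SSJ26}.

\begin{lemma} \label{lm:3.2}
Let {\bf (A1)} and {\bf (A2)} hold. Take $u\in H$ and $\varepsilon>0$,
and set $z=\pi_{D^{*}}(u)$ and
$\varphi(x)=f(x)+0.5\varepsilon\|x-u\|^{2}$. If $\|z-u\|\leq\rho$, then
for all $x\in D$ we have
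\begin{gather}
0.5\|x-u\|^{2}-0.5\|z-u\|^{2}\geq 0.5\|x-z\|^{2}-\rho\dist(x,D^{*}),
\label{eq:3.2}\\
\Delta(x)+\varepsilon\|x-z\|^{2}\leq 2[\varphi(x)-\varphi(z)]
+2\varepsilon\rho(2\varepsilon\rho/\kappa)^{1/(r-1)}. \label{eq:3.3}
\end{gather}
\end{lemma}
{\bf Proof.} Let $\bar x=\pi_{D^{*}}(x)$ and $d=\|x-\bar x\|$. Since
$\langle z-u,\bar x-z\rangle\geq 0$, we have
$\langle z-u,x-z\rangle\geq-\rho d$, which is (\ref{eq:3.2}). Therefore
$$
\varphi(x)-\varphi(z)\geq\Delta(x)+0.5\varepsilon\|x-z\|^{2}
-\varepsilon\rho d.
$$
If $d^{r-1}\geq 2\varepsilon\rho/\kappa$, then
$\varepsilon\rho d\leq 0.5\kappa d^{r}\leq 0.5\Delta(x)$. Otherwise
$\varepsilon\rho d\leq\varepsilon\rho(2\varepsilon\rho/\kappa)^{1/(r-1)}$.
In both cases we obtain (\ref{eq:3.3}). \QED

Denote by $T(\alpha)$ the number of calls that (CGRM) makes before it
obtains a point $w^{l}$, $l\geq 1$, with $\Delta(w^{l})\leq\alpha$. Let
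$\hat x^{k}$ be the current point at the $k$-th call, where the calls
are counted through all the stages.

\begin{theorem} \label{thm:3.1}
Let {\bf (A1)} hold and let (CGRM) be applied with (\ref{eq:3.1}). Then:

(i) $T(\alpha)=O(\alpha^{-1-\sigma})$ as $\alpha\to 0$;

(ii) if {\bf (A2)} holds and $\sigma=1/(r-1)$, then
$$
\|\hat x^{k}-x^{*}\|=O(k^{-1/(2r)}),\qquad \Delta(\hat x^{k})=O(1/k);
$$

(iii) on the class $\mathcal{P}$, the choice $\sigma=1/(r-1)$,
$\varepsilon_{0}=\delta_{0}=\kappa$, $\beta=\theta=\nu=1/2$ gives
$N_{S_{0}}(\eta,\mathcal{P})\leq C\kappa^{-1}\eta^{-2r}$ for
$0<\eta\leq 1$, where $C$ depends only on $r$.
\end{theorem}
{\bf Proof.} We apply Lemma \ref{lm:3.1} with $G'=G+\varepsilon_{0}R$
and $L'=L+\varepsilon_{0}$. The number of calls in the first $l$ stages
is at most
\begin{equation} \label{eq:3.4}
C_{1}/\delta_{l},\qquad
C_{1}=(2\delta_{0}+2/\gamma)/(1-\nu^{1+\sigma}).
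\end{equation}
Besides, $\varphi_{l}(w^{l})\leq\varphi_{l}(x^{*})+\delta_{l}$. Hence
$\Delta(w^{l})\leq(\delta_{0}+0.5\varepsilon_{0}R^{2})\nu^{l}$, and (i)
follows.

In case (ii), we use (\ref{eq:3.3}) with $u=0$ and $\rho=R$, and obtain
\begin{equation} \label{eq:3.5}
\Delta(w^{l})+\varepsilon_{l}\|w^{l}-x^{*}\|^{2}\leq 2C_{2}\delta_{l},
\qquad
C_{2}=1+R(2R/\kappa)^{\sigma}\varepsilon_{0}^{1+\sigma}/\delta_{0}.
\end{equation}
Procedure (CG) is monotone and
$\varphi_{l+1}=\nu\varphi_{l}+(1-\nu)f$. So each point $x$ of stage
$l+1$ satisfies
$$
\varphi_{l+1}(x)-\varphi_{l+1}(x^{*})\leq
\nu[\varphi_{l}(w^{l})-\varphi_{l}(x^{*})]+(1-\nu)\Delta(w^{l})
\leq 2C_{2}\delta_{l}.
$$
Using (\ref{eq:3.3}) again, we have
$\Delta(x)+\varepsilon_{l+1}\|x-x^{*}\|^{2}\leq 6C_{2}\delta_{l}$. If
the $k$-th call belongs to this stage, then
$\nu^{(1+\sigma)l}=O(1/k)$ by (\ref{eq:3.4}). Since
$\sigma/(1+\sigma)=1/r$, this proves (ii).

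In case (iii), $C_{1}$ is bounded by an absolute constant and
$C_{2}\leq 9$. By (\ref{eq:3.5}), it suffices to stop at the first $l$
with $18\nu^{\sigma l}\leq\eta^{2}$. Then (\ref{eq:3.4}) gives the
result. \QED

The exponent in assertion (i) is exact.

\begin{proposition} \label{pro:3.1}
For any parameters in (\ref{eq:3.1}) and any $\sigma'<\sigma$, there are
a problem satisfying {\bf (A1)}, an oracle, and a starting point such
that $T(\alpha)\geq\alpha^{-1-\sigma'}$ for all small $\alpha>0$.
\end{proposition}
{\bf Proof.} Take $p>1+1/\sigma$ with $(1+\sigma)(1-1/p)>1+\sigma'$. In
$\mathbb{R}\times\ell_{2}$, set
$$
D=[0,1]\times\Big\{v : v_{i}\geq 0,\ \sum_{i}v_{i}\leq 1\Big\},\qquad
f(s,v)=|1-s|^{p}+0.5\|v\|^{2},
$$
and $w^{0}=(0,e_{1})$, where $e_{i}$ are the coordinate vectors. The
second component of each query is a positive multiple of the current
$v$. So the oracle may return, in this component, the first $e_{i}$
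outside the support of $v$. After $k$ calls, $v$ is then a convex
combination of at most $k+1$ coordinate vectors, and
$\|v\|^{2}\geq 1/(k+1)$.

Suppose that $w^{l}=(1-d,v)$ is obtained after $k$ calls. Comparing it
with the feasible point $(1-d,0)$ gives $0.5\|v\|^{2}\leq\delta_{l}$,
hence $k+1\geq 1/(2\delta_{l})$. Next, set
$$
\chi(d)=d^{p}-\varepsilon_{l}d+0.5\varepsilon_{l}d^{2},\qquad
\bar d=(\varepsilon_{l}/4)^{1/(p-1)}.
$$
For large $l$ we have $\bar d\leq 1$ and
$\delta_{l}\leq\varepsilon_{l}\bar d/8$. Comparing $w^{l}$ with
$(1-\bar d,v)$ gives
$$
-\varepsilon_{l}d\leq\chi(d)\leq\chi(\bar d)+\delta_{l}
\leq-\varepsilon_{l}\bar d/4+\varepsilon_{l}\bar d/8,
$$
that is, $d\geq\bar d/8$. Since $\Delta(w^{l})>0$ for all $l$, there is
$c>0$ such that $\Delta(w^{l})\geq c\varepsilon_{l}^{p/(p-1)}$ for all
$l$. So $\Delta(w^{l})\leq\alpha$ implies
$\delta_{l}=O(\alpha^{(1+\sigma)(1-1/p)})$, and the bound on $k$
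completes the proof. \QED


\section{Lower complexity estimates} \label{sc:4}

All the hard problems in this section and the next one have the same
goal function
$$
f_{E}(x)=0.5\dist(x,E)^{2}.
$$
We cover the solution set $K$ with a slightly larger set $A$ in such a
way that the oracle displays only $A$ for a long time. Fix $t\in(0,1]$
and set
\begin{equation} \label{eq:4.1}
M=M(t)=\left\lfloor\frac{1}{2\kappa(2t)^{r}}\right\rfloor
\geq\frac{1}{4\kappa(2t)^{r}}.
\end{equation}
The inequality holds because $\kappa\leq 2^{-r-1}$. Choose orthonormal
vectors $e_{1},\ldots,e_{M}$ in $E^{\perp}$. Let $K\subset A\subset B$
be nonempty compact convex sets with $h(A,K)\leq t$. For each vector of
signs $\xi\in\{-1,1\}^{M}$ we define
$$
Q_{\xi}=\conv\{\xi_{1}e_{1},\ldots,\xi_{M}e_{M}\},\qquad
D(K,A,\xi)=\conv\big(K\cup(A+Q_{\xi})\big).
$$

\begin{lemma} \label{lm:4.1}
The problem with $f=f_{E}$ and $D=D(K,A,\xi)$ belongs to
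$\mathcal{P}(E)$, and its solution set is $K$.
\end{lemma}
{\bf Proof.} The set $D$ is compact and lies in the ball of radius
$\sqrt{2}$, and $f_{E}'=\pi_{E^{\perp}}$. So {\bf (A1)} holds with the
required constants. Each $x\in D$ has the form $(1-s)z+s(a+q)$ with
$z\in K$, $a\in A$, $q\in Q_{\xi}$, and $s\in[0,1]$. Set
$\rho=\dist(x,E)=s\|q\|\leq 1$. Since $\|q\|^{2}\geq 1/M$, we have
$s^{2}\leq M\rho^{2}$. Using $r\geq 2$, we obtain
$$
\dist(x,K)^{r}\leq(st+\rho)^{r}\leq 2^{r-1}(s^{2}t^{r}+\rho^{2})
\leq 2^{r}(Mt^{r}+1)f_{E}(x)\leq f_{E}(x)/\kappa.
$$
As $f_{E}$ vanishes on $K$, both assertions follow. \QED

We now define an oracle for $D=D(K,A,\xi)$. Given a query $g$, let
$g_{i}=\langle g,e_{i}\rangle$. Scan the indices in the order of
nonincreasing $|g_{i}|$, taking the smaller index first in case of a
tie, and stop at the first $i$ with $\xi_{i}g_{i}\leq 0$. The answer is
\begin{equation} \label{eq:4.2}
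y_{A}(g)+\xi_{i}e_{i}.
\end{equation}
If there is no such index, we call the query {\em exposing}, and the
answer is $y_{D}(g)$.

\begin{lemma} \label{lm:4.2}
This mapping is an oracle for $D(K,A,\xi)$. If $\xi$ is uniformly
distributed and independent of the seed, then a method with at most $N$
calls makes an exposing query with probability at most $2N/M$.
\end{lemma}
{\bf Proof.} Suppose that the scan stops at $i$, so that
$\xi_{i}g_{i}=-|g_{i}|$. The earlier indices have $\xi_{j}g_{j}>0$, and
the later ones have $\xi_{j}g_{j}\geq-|g_{j}|\geq-|g_{i}|$. Hence the
point (\ref{eq:4.2}) minimizes $\langle g,\cdot\rangle$ over
$A+Q_{\xi}$. Since $\xi_{i}g_{i}\leq 0$ and $K\subset A$, it is also a
minimizer over $D$. The mapping is clearly Borel.

Follow the run up to the first exposing query, and reveal each sign when
a scan reaches it for the first time. The queries and the order of
scanning are determined by the seed and the signs already revealed.
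Hence each new sign is conditionally uniform, and it stops the current
scan with probability at least $1/2$. The expected number of new signs
per call is therefore at most $2$. After an exposing query all the $M$
signs have been revealed, so Markov's inequality gives the result. \QED

The answers (\ref{eq:4.2}) do not depend on $K$. This turns instability
of a selection rule into a complexity estimate.

\begin{lemma} \label{lm:4.3}
Let $K',K''\subset B$ be nonempty compact convex sets such that
$h(K',K'')\leq t\leq 1$ and $\|S(K')-S(K'')\|>2\eta$. Suppose that a
class $\mathcal{Q}$ contains all the problems in $\mathcal{P}(E)$ whose
solution set is $K'$ or $K''$. Then
$N_{S}(\eta,\mathcal{Q})\geq M(t)/6$.
\end{lemma}
{\bf Proof.} The set $A=\conv(K'\cup K'')$ is within Hausdorff distance
$t$ of both $K'$ and $K''$. Take a method that has the required accuracy
with $N$ calls. Run it on $D(K',A,\xi)$ and on $D(K'',A,\xi)$ with the
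same seed and the same random $\xi$. Both runs succeed with probability
at least $1/3$, and in that event their outputs differ. But the runs
coincide unless an exposing query is made. By Lemma \ref{lm:4.2},
$2N/M\geq 1/3$. \QED

We can now prove the main lower estimates. Set
\begin{equation} \label{eq:4.3}
\lambda=\min\{1,\eta\sqrt{m}\},
\end{equation}
so that $\lambda=1$ if $m=\infty$.

\begin{theorem} \label{thm:4.1}
Let $r\geq 2$, $0<\kappa\leq 2^{-r-1}$, $2\leq m\leq\infty$, and
$0<\eta\leq 1/48$. There is a constant $c>0$, depending only on $r$,
such that:

(i) $N_{S_{0}}(\eta,\mathcal{P}(E))\geq c\kappa^{-1}\eta^{-2r}$;

(ii) $N_{S}(\eta,\mathcal{P}(E))\geq c\lambda^{r}\kappa^{-1}\eta^{-2r}$
for every selection rule $S$.
\end{theorem}
{\bf Proof.} For (i), take the segments of Lemma \ref{lm:2.1} in $E$
with $t=4\eta^{2}$. Then $(1-t)\sqrt{2t}>2\eta$, and we apply Lemma
\ref{lm:4.3} and (\ref{eq:4.1}).

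For (ii), set
$$
n=\min\{m,\lfloor(3\eta)^{-2}\rfloor\},\qquad
q=\lfloor 1/(3\eta\sqrt{n})\rfloor\geq 1.
$$
Take $K',K''\subset B$ from Lemma \ref{lm:2.2} with $K=\{0\}$ and
$\rho=1$, and join them by the sets
$K_{j}=(1-j/q)K'+(j/q)K''$, $j=0,\ldots,q$. For some $j$ we have
$$
\|S(K_{j})-S(K_{j+1})\|\geq\frac{1}{q\sqrt{n}}\geq 3\eta,\qquad
h(K_{j},K_{j+1})\leq t=\frac{8}{nq}.
$$
Since $q\geq 1/(6\eta\sqrt{n})$, we have $t\leq 48\eta/\sqrt{n}\leq 1$.
Since $\sqrt{n}\geq\lambda/(5\eta)$, we also have
$t\leq 240\eta^{2}/\lambda$. It remains to apply Lemma \ref{lm:4.3} and
(\ref{eq:4.1}). \QED

Taking $m=\infty$ and using Theorem \ref{thm:3.1} (iii), we see that
both $N_{S_{0}}(\eta,\mathcal{P})$ and
$\inf_{S}N_{S}(\eta,\mathcal{P})$ have the order
$\kappa^{-1}\eta^{-2r}$, and (CGRM) attains it. The difficulty lies in
locating the target. A method that was told the point $S(D^{*})$ could
approach it by convex combinations of answers in $O(\eta^{-2})$ calls,
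due to Lemma \ref{lm:3.1}.

The proof of (ii) uses solution sets of high dimension. On segments, the
midpoint is a Lipschitz continuous rule, so one might expect a smaller
complexity there. We show that this is not the case.

\begin{theorem} \label{thm:4.2}
Let $r$, $\kappa$, and $\eta$ be as in Theorem \ref{thm:4.1}, and let
$\mathcal{P}_{1}$ consist of the problems in $\mathcal{P}$ whose
solution set is a segment or a point. Then
$N_{S}(\eta,\mathcal{P}_{1})\geq c\kappa^{-1}\eta^{-2r}$ for every
selection rule $S$, where $c>0$ depends only on $r$.
\end{theorem}
{\bf Proof.} Take $m=\infty$ and $t=25\eta^{2}$, so that
$(1-t)\sqrt{2t}>6\eta$. Suppose that some method has the required
accuracy with $N<M(t)/12$ calls. Let $F\subset E$ be a subspace of large
finite dimension $n$, with unit ball $B_{F}$. For unit vectors
$a,b\in F$ with $\langle a,b\rangle=1-t$, set
$$
z=(1-t)a,\qquad A_{a}=z+tB_{F},\qquad A_{ab}=\conv(A_{a}\cup\{b\}).
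$$
We compare the runs on $D(\{z\},A_{a},\xi)$ and on
$D(K_{ab},A_{ab},\xi)$, with the same seed and the same random $\xi$.
Both problems belong to $\mathcal{P}_{1}$ by Lemma \ref{lm:4.1}.

Call a query $g$ {\em aligned} if $\pi_{F}(g)\neq 0$ and
$|\langle g,b-z\rangle|\geq t\|\pi_{F}(g)\|$. For any other query we
have $y_{A_{a}}(g)=y_{A_{ab}}(g)$. Indeed, both points equal
$z-t\pi_{F}(g)/\|\pi_{F}(g)\|$ if $\pi_{F}(g)\neq 0$, and both equal
$(1-2t)a$ otherwise. Let $p(a,b)$ be the probability that the first run
makes an aligned query before any exposing one. By Lemma \ref{lm:4.2},
the two runs differ with probability at most $2N/M+p(a,b)$.

Choose the pair $(a,b)$ at random, with the distribution invariant under
orthogonal transformations of $F$. Given $a$, the vector $b-z$ is
uniform on a sphere of radius less than $1$ in $F\cap a^{\perp}$, and it
is independent of the first run. By Chebyshev's inequality and symmetry,
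$$
\Ex[p(a,b)+p(b,a)]\leq\frac{2N}{t^{2}(n-1)}.
$$
For large $n$ we can therefore fix a pair with $p(a,b)\leq 1/6$ and
$p(b,a)\leq 1/6$.

For this pair the two runs differ with probability less than $1/3$,
while both succeed with probability at least $1/3$. Since $S(\{z\})=z$,
it follows that $\|S(K_{ab})-(1-t)a\|\leq 2\eta$. In the same way,
$\|S(K_{ba})-(1-t)b\|\leq 2\eta$. Hence
$\|S(K_{ab})-S(K_{ba})\|>2\eta$, and Lemmas \ref{lm:2.1} and
\ref{lm:4.3} give $N\geq M/6$, a contradiction. The result now follows
from (\ref{eq:4.1}). \QED


\section{Lower estimate for a fixed problem} \label{sc:5}

The hard problems of Section \ref{sc:4} depend on $\eta$. This leaves
room for a method that converges faster on each particular problem, with
constants that are not uniform over the class. We now exclude this for
deterministic methods, which make an infinite sequence of calls and
output a point $x^{k}$ after the $k$-th one.

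We also permit stronger calls. An {\em extended oracle} receives a
vector $g$ and a finite list of closed half-spaces. It returns a
minimizer of $\langle g,\cdot\rangle$ over their intersection with $D$,
or reports that this intersection is empty. This covers the subproblems
used in \cite{JAMY23}. Measurability plays no role here, since a run
involves only countably many queries.

In this section $m=\infty$. We call a chain of nonempty closed convex
sets
$$
B\supset A_{1}\supset A_{2}\supset\cdots\supset K
$$
{\em admissible} if $\sum_{k}h(A_{k},K)^{r}\leq 1$. The next lemma uses
the resisting oracle technique of \cite{NY83}.

\begin{lemma} \label{lm:5.1}
Fix a deterministic method. To each admissible chain one can assign a
problem in $\mathcal{P}(E)$ with $f=f_{E}$ and $D^{*}=K$, and an
extended oracle, in such a way that $x^{1},\ldots,x^{k}$ depend only on
$A_{1},\ldots,A_{k}$.
\end{lemma}
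{\bf Proof.} When the $k$-th query arrives, choose by a fixed rule a
unit vector $e_{k}\in E^{\perp}$. We take it orthogonal to
$e_{1},\ldots,e_{k-1}$ and to all the goal vectors and normals of
half-spaces in the first $k$ queries. The set
$$
D_{k}=\conv\bigcup_{j\leq k}(A_{j}+e_{j})
$$
is weakly compact. We answer the query as if the feasible set were
$D_{k}$, taking the minimizer of least norm. A repeated query receives
its earlier answer. The first $k$ answers thus depend only on
$A_{1},\ldots,A_{k}$.

Let $D$ be the closure of $\bigcup_{k}D_{k}$, and let
$\Gamma:H\to\mathbb{R}^{p}$ collect the linear forms of the $k$-th
query. For $j\geq k$ we have $\Gamma e_{j}=0$ and $A_{j}\subset A_{k}$,
hence $\Gamma(A_{j}+e_{j})\subset\Gamma(A_{k}+e_{k})$. The set
$\Gamma(D_{k})$ is convex and compact, so $\Gamma(D)=\Gamma(D_{k})$.
Therefore all the answers are correct for $D$. Queries that are never
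made may be answered in any correct way.

The set $D$ lies in the ball of radius $\sqrt{2}$. It contains $K$,
because each $z\in K$ is the limit of the points
$z+(e_{1}+\cdots+e_{k})/k\in D_{k}$. Now take a finite convex
combination $x=\sum_{j}s_{j}(a_{j}+e_{j})$ with $a_{j}\in A_{j}$. Set
$t_{j}=h(A_{j},K)$ and
$\rho=\dist(x,E)=(\sum_{j}s_{j}^{2})^{1/2}\leq 1$. By H\"older's
inequality,
$$
\sum_{j}s_{j}t_{j}\leq\Big(\sum_{j}s_{j}\Big)^{1-2/r}
\Big(\sum_{j}s_{j}^{2}\Big)^{1/r}\Big(\sum_{j}t_{j}^{r}\Big)^{1/r}
\leq\rho^{2/r}.
$$
Hence $\dist(x,K)\leq\rho^{2/r}+\rho\leq 2\rho^{2/r}$, that is,
$f_{E}(x)\geq 2^{-r-1}\dist(x,K)^{r}$. By continuity this holds on all
of $D$, which gives $D^{*}=K$ and {\bf (A2)}. \QED

\begin{theorem} \label{thm:5.1}
Let $S$ be a selection rule. Suppose that the outputs $x^{k}$ of a
deterministic method converge strongly to $S(D^{*})$ for every problem
in $\mathcal{P}$ and every extended oracle. Then for each positive
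sequence $\omega_{k}=o(k^{-1/(2r)})$ there are a problem in
$\mathcal{P}$ and an extended oracle such that
$$
\limsup_{k\to\infty}\|x^{k}-S(D^{*})\|/\omega_{k}=\infty.
$$
\end{theorem}
{\bf Proof.} We construct an admissible chain in rounds. At the start of
round $j\geq 1$ we have sets
$B=A_{0}\supset A_{1}\supset\cdots\supset A_{T}$ and a polytope $K$
such that
\begin{equation} \label{eq:5.1}
K+\rho_{0}B\subset A_{T}\ \mbox{ for some }\rho_{0}>0,\qquad
\sum_{k=1}^{T}h(A_{k},K)^{r}<1.
\end{equation}
Initially $T=0$ and $K=\{0\}$. Choose a positive
$\rho\leq\min\{2^{-j},\rho_{0}/3\}$ with
\begin{equation} \label{eq:5.2}
\sum_{k=1}^{T}(h(A_{k},K)+\rho)^{r}+2(3\rho)^{r}<1.
\end{equation}
Then choose $n$ so large that $N=\lfloor(n/8)^{r}\rfloor$ exceeds $T$
and
\begin{equation} \label{eq:5.3}
\rho N^{-1/(2r)}\geq 20j\sup_{k\geq N}\omega_{k}.
\end{equation}
Set $t=8\rho/n$, so that $Nt^{r}\leq\rho^{r}$ and $t\leq\rho$. Take $K'$
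and $K''$ from Lemma \ref{lm:2.2}. Since $n\leq 16N^{1/r}$, we have
$$
h(K',K'')\leq t,\qquad \|S(K')-S(K'')\|\geq\rho N^{-1/(2r)}/4.
$$

For each $\tilde K\in\{K',K''\}$, continue the chain by
$$
A_{k}=K'+2tB\quad(T<k\leq N),\qquad
A_{k}=\tilde K+2^{N-k}tB\quad(k>N).
$$
These sets are nested, because
$\tilde K+tB\subset K'+2tB\subset K+3\rho B\subset A_{T}$. The terms
with $k>T$ contribute at most $N(3t)^{r}+t^{r}\leq 2(3\rho)^{r}$ to the
sum $\sum_{k}h(A_{k},\tilde K)^{r}$. By (\ref{eq:5.2}), the whole sum is
less than $1$. So both chains are admissible, and by Lemma \ref{lm:5.1}
they give the same point $x^{N}$. We keep a chain for which
$\|x^{N}-S(\tilde K)\|\geq\rho N^{-1/(2r)}/8$. On the corresponding
problem the method converges to $S(\tilde K)$. Hence there is $T'>N$
such that
\begin{equation} \label{eq:5.4}
\|x^{T'}-x^{N}\|\geq\rho N^{-1/(2r)}/10.
\end{equation}
The next round starts with $A_{1},\ldots,A_{T'}$ and $\tilde K$, which
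again satisfy (\ref{eq:5.1}).

In round $j$ the polytope moves by at most $2^{-j}$ in the Hausdorff
metric. So the polytopes converge to a nonempty closed convex set
$K_{\infty}$, which lies in every $A_{k}$. Passing to the limit in each
partial sum in (\ref{eq:5.1}) shows that the resulting chain is
admissible. On the problem assigned to it, (\ref{eq:5.4}) holds for all
the rounds. By (\ref{eq:5.3}), at least one of the indices
$k\in\{N,T'\}$ of round $j$ satisfies
$\|x^{k}-S(K_{\infty})\|\geq j\omega_{k}$. \QED

Thus the rate $O(k^{-1/(2r)})$ of Theorem \ref{thm:3.1} (ii) cannot be
replaced with any prescribed faster rate, whatever deterministic method
and selection rule are used.


\section{Regularization with a random centre} \label{sc:6}

By Theorem \ref{thm:4.1}, the normal solution is an optimal choice on
$\mathcal{P}(E)$ as long as $m\eta^{2}$ stays away from zero. We now
show that this condition is also necessary.

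Let $m<\infty$. Take a random vector $u$ uniform in $B$ and a random
vector $\bar u$ uniform on the unit sphere of $E$. We define the
selection rule
$$
S_{E}(K)=\Ex\pi_{K}(u).
$$
It is the average limit of the regularization with the function
$0.5\|x-u\|^{2}$. It is analogous to the Steiner point, which is the
average minimizer of a random linear function; see \cite{PY89}.

Fix a problem in $\mathcal{P}(E)$, an oracle, and a starting point in
$D$, and let $\beta=\theta=1/2$. Below, $C$ denotes various constants
depending only on $r$. For $t\in(0,1]$ and $u\in E$, set
$\varepsilon=\kappa t^{r-1}$ and
$$
\psi_{t}(u)=\min_{x\in D}\{\Delta(x)/\varepsilon+0.5\|x-u\|^{2}\},
$$
and denote the minimizer by $z_{t}(u)$. We also set
$z_{0}(u)=\pi_{D^{*}}(u)$ and $\psi_{0}(u)=0.5\|z_{0}(u)-u\|^{2}$. For
$s\in(0,1]$, let $x_{t,s}(u)$ be the output of (CG) for the function
$f(x)+0.5\varepsilon\|x-u\|^{2}$ and the tolerance $\varepsilon s$.

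\begin{lemma} \label{lm:6.1}
For $u\in B$, the point $x_{t,s}(u)$ is found in at most
$C/(\kappa t^{r-1}s)$ calls. Omitting the argument $u$, we have
\begin{gather}
\|x_{t,s}-z_{t}\|\leq\sqrt{2s},\qquad
\|z_{t}-z_{0}\|\leq 6\sqrt{t},\qquad
|\psi_{t}-\psi_{0}|\leq 18t, \label{eq:6.1}\\
\|x_{t,t}-z_{0}\|\leq 7\sqrt{t},\qquad
\big|\,0.5\|x_{t,t}-u\|^{2}-\psi_{0}\big|\leq 21t. \label{eq:6.2}
\end{gather}
\end{lemma}
{\bf Proof.} The cost and the first inequality follow from Lemma
\ref{lm:3.1} and strong convexity. Let
$\Psi(x)=\Delta(x)/\varepsilon+0.5\|x-u\|^{2}$. Since
$\|z_{0}-u\|\leq 3$, inequality (\ref{eq:3.3}) gives
$$
\Delta(x)/\varepsilon+\|x-z_{0}\|^{2}\leq 2[\Psi(x)-\psi_{0}]+36t
\qquad\forall x\in D.
$$
Taking $x=z_{t}$ and using $\psi_{t}\leq\psi_{0}$, we obtain the rest of
(\ref{eq:6.1}). For $x=x_{t,t}$ we have $\Psi(x)\leq\psi_{0}+t$. Hence
$\|x-z_{0}\|^{2}\leq 38t$ and, by {\bf (A2)},
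$\dist(x,D^{*})\leq 38^{1/r}t\leq 7t$. Now (\ref{eq:3.2}) yields
$$
\psi_{0}-21t\leq 0.5\|x-u\|^{2}\leq\Psi(x)\leq\psi_{0}+t,
$$
which completes the proof. \QED

For each $t\in[0,1]$, the function $\psi_{t}$ is the restriction of a
Moreau envelope to $E$. So it is continuously differentiable, with
gradient $u-\pi_{E}z_{t}(u)$; see \cite[Chapter 12]{BC17}. By the
divergence theorem,
\begin{equation} \label{eq:6.3}
\Ex\pi_{E}z_{t}(u)=-m\,\Ex[\psi_{t}(\bar u)\bar u].
\end{equation}
For $t=0$ the left side is $S_{E}(D^{*})$. Also,
$\Ex|\langle\bar u,e\rangle|\leq m^{-1/2}$ for every unit vector
$e\in E$, so that
\begin{equation} \label{eq:6.4}
\|m\,\Ex[\chi(\bar u)\bar u]\|\leq\sqrt{m}\,\sup|\chi|
\end{equation}
for each bounded Borel function $\chi$ on the sphere. Thus averaging
replaces the regularization error $\sqrt{t}$ with $t\sqrt{m}$.

We compute the averages by the multilevel Monte Carlo method
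\cite{Hei01,Gil08}, which was applied to proximal points in
\cite{ACJJS21}. We use it in the following standard form.

\begin{lemma} \label{lm:6.2}
Let $Y_{0},\ldots,Y_{J}$ be random vectors in $E$, and let $Y_{-1}=0$.
Suppose that $\|Y_{j}-Y_{j-1}\|\leq a_{j}$ and that one sample of this
difference costs at most $b_{j}$ calls, where $a_{j},b_{j}>0$. Set
$W=\sum_{j}a_{j}\sqrt{b_{j}}$. Then $\Ex Y_{J}$ can be found within
distance $2\eta$, with probability at least $3/4$, in at most
$W^{2}/\eta^{2}+\sum_{j}b_{j}$ calls.
\end{lemma}
{\bf Proof.} Average
$n_{j}=\lceil Wa_{j}/(\eta^{2}\sqrt{b_{j}})\rceil$ samples of the $j$-th
difference, all samples being independent, and sum over $j$. The result
has mean $\Ex Y_{J}$ and mean square error at most
$\sum_{j}a_{j}^{2}/n_{j}\leq\eta^{2}$. Its cost is at most
$\sum_{j}n_{j}b_{j}$. It remains to apply Chebyshev's inequality. \QED

\begin{theorem} \label{thm:6.1}
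Let $r\geq 2$, $0<\kappa\leq 2^{-r-1}$, and
$0<\lambda=\eta\sqrt{m}\leq 1$. Then:

(i) $N_{S_{E}}(\eta,\mathcal{P}(E))\leq
C\lambda^{r-1}\log^{2}(2/\lambda)\,\kappa^{-1}\eta^{-2r}$;

(ii) $N_{S_{E}}(\eta,\mathcal{P}(E))\leq
Cm^{1+r/2}\kappa^{-1}\eta^{-r}$ if $r>2$. For $r=2$ the same estimate
holds with the additional factor $\log^{2}(2/\eta)$.
\end{theorem}
{\bf Proof.} It suffices to attain the accuracy $44\eta$ at the stated
cost, since replacing $\eta$ with $\eta/44$ changes only the constants.
Set $\tau=\eta/\sqrt{m}=\eta^{2}/\lambda$, so that
$\eta^{2}\leq\tau\leq 1$.

For (i), let $s_{j}=2^{-j}$ and $t_{j}=\max\{s_{j},\tau\}$, and choose
$J$ with $\eta^{2}\leq s_{J}<2\eta^{2}$. Set
$$
Y_{j}=\pi_{E}x_{t_{j},s_{j}}(u),\qquad Y=\pi_{E}z_{\tau}(u).
$$
By Lemma \ref{lm:6.1}, the distance $\|Y_{j}-Y\|$ is at most
$\sqrt{2s_{j}}$ if $s_{j}\leq\tau$, and at most
$7\sqrt{s_{j}}+6\sqrt{\tau}$ otherwise. In both cases it is at most
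$13\sqrt{s_{j}}$. From (\ref{eq:6.1}), (\ref{eq:6.3}), and
(\ref{eq:6.4}) we obtain
$$
\|\Ex Y_{J}-S_{E}(D^{*})\|\leq 13\sqrt{s_{J}}+18\tau\sqrt{m}
\leq 37\eta.
$$
We apply Lemma \ref{lm:6.2} with $a_{j}=32\sqrt{s_{j}}$ and
$b_{j}=C/(\kappa t_{j}^{r-1}s_{j})$. At most $\log_{2}(2/\lambda)$
indices have $t_{j}=\tau$, and the remaining $t_{j}$ form a geometric
progression. Therefore
$$
W\leq C\kappa^{-1/2}\sum_{j}t_{j}^{(1-r)/2}
\leq C\kappa^{-1/2}\tau^{(1-r)/2}\log(2/\lambda),\qquad
\sum_{j}b_{j}\leq\frac{C}{\kappa\tau^{r-1}\eta^{2}}.
$$
Since $\tau^{1-r}\eta^{-2}=\lambda^{r-1}\eta^{-2r}$, this proves (i).

For (ii), let $t_{j}=2^{-j}$, choose $J$ with $\tau\leq t_{J}<2\tau$,
and set
$$
Y_{j}=-0.5m\|x_{t_{j},t_{j}}(\bar u)-\bar u\|^{2}\,\bar u.
$$
By (\ref{eq:6.2}) -- (\ref{eq:6.4}),
$$
\|\Ex Y_{J}-S_{E}(D^{*})\|\leq 21t_{J}\sqrt{m}\leq 42\eta.
$$
Lemma \ref{lm:6.2} applies with $a_{j}=63mt_{j}$ and
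$b_{j}=C/(\kappa t_{j}^{r})$. Here
$$
W\leq Cm\kappa^{-1/2}\sum_{j}t_{j}^{1-r/2},\qquad
\sum_{j}b_{j}\leq C\kappa^{-1}\tau^{-r}.
$$
The sum in the first bound is at most $C\tau^{1-r/2}$ for $r>2$, and it
equals $J+1\leq C\log(2/\eta)$ for $r=2$. Since
$m^{2}\tau^{2-r}\eta^{-2}=m\tau^{-r}=m^{1+r/2}\eta^{-r}$, assertion (ii)
follows. \QED

Combining Theorems \ref{thm:3.1}, \ref{thm:4.1}, and \ref{thm:6.1}, we
obtain
\begin{equation} \label{eq:6.5}
c\lambda^{r}\leq
\frac{\inf_{S}N_{S}(\eta,\mathcal{P}(E))}{N_{S_{0}}(\eta,\mathcal{P}(E))}
\leq C\lambda^{r-1}\log^{2}(2/\lambda)
\end{equation}
for all $2\leq m\leq\infty$ and $0<\eta\leq 1/48$. Here $\lambda$ is
given by (\ref{eq:4.3}), and the positive constants depend only on $r$.
For $\lambda=1$ the upper bound is trivial. So, for fixed $r$, this
ratio tends to zero if and only if $m\eta^{2}\to 0$. For fixed $m$ and
$r>2$, the rule $S_{E}$ has complexity $\Theta(\eta^{-r})$, which is the
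best possible order, whereas the normal solution has complexity
$\Theta(\eta^{-2r})$. By Theorem \ref{thm:4.2}, a bound on the dimension
of $D^{*}$ alone does not give this gain; the subspace must be known.


\section{Conclusions} \label{sc:7}

We determined the worst-case number of linear minimizations needed to
approximate the normal solution of a smooth convex problem with growth
of order $r\geq 2$. The two-level method of \cite{Kon17} with
$\sigma=1/(r-1)$ is optimal for this task up to a constant factor. On
the whole class $\mathcal{P}$, neither randomization nor another
selection rule improves the order $\eta^{-2r}$. When the solutions lie
in a known subspace of dimension $m\geq 2$, another rule improves it
exactly in the range $m=o(\eta^{-2})$.

Within this range we have not found the exact dependence of the best
complexity on $m$. Our lower and upper estimates differ there by the
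factor $\min\{m,1/(\eta\sqrt{m})\}$, up to logarithms.


\end{document}
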